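# One-Pass Embedding from Edit to Hamming Distance with Distortion $n^{\varepsilon}$ in Polylogarithmic Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Chakraborty, Goldenberg and Koucký gave a randomized one-pass log-space embedding that sends strings at edit distance $k$ to strings at Hamming distance $O(k^2)$ with constant probability. On strings of length $n$ this bounds the distortion by $O(\sqrt n)$. They asked whether there is a better mechanism for synchronizing two strings while seeing only one of them.

We show that, for every fixed $\varepsilon>0$, expected distortion $n^{\varepsilon}$ is achievable in one pass with polylogarithmic space, polylogarithmically many shared random bits and polynomial time. With space $2^{O(\sqrt{\log n\log\log n})}$ the distortion drops to $2^{O(\sqrt{\log n\log\log n})}$. This is the Ostrovsky–Rabani bound, which by a recent lower bound is optimal up to the constant in the exponent even without computational restrictions. Our embedding only inserts blanks into its input, and its output has length $3n$. In particular, the edit distance of two streamed strings can be approximated within a factor $n^{\varepsilon}$ in polylogarithmic space. Our distortion depends on $n$, so it improves on the quadratic bound only when $k$ exceeds the distortion.

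## 1 Introduction

The *edit distance* $\Delta_e(x,y)$ is the least number of insertions, deletions and substitutions that turn $x$ into $y$. The *Hamming distance* $\Delta_H(x,y)$ counts the positions at which two strings of equal length differ. Hamming distance is much easier to sketch and to estimate in a stream, so one would like to reduce edit distance to it. We say that a randomized map $f$ has *distortion* $\Phi$ if for all $x,y$,
$$\Delta_e(x,y)\le \mathbb E_r\,\Delta_H(f(x,r),f(y,r))\le \Phi\cdot\Delta_e(x,y).$$

Two very different embeddings are known. Ostrovsky and Rabani [OR07] embed edit distance into $\ell_1$ with distortion $2^{O(\sqrt{\log n\log\log n})}$. Their recursion processes polynomially many overlapping substrings, and a direct one-pass evaluation keeps track of all of them. Chakraborty, Goldenberg and Koucký [CGK15] need only one pass and logarithmic space, but their random walk squares the distance. They call their device an *oblivious synchronization mechanism*, and they ask for one that performs better.

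We show that a one-pass algorithm with little memory can have the low distortion of the first embedding.

### 1.1 Our Main Result

Let $\bot$ denote a blank symbol.

**Theorem 1.1.** *There are a constant $c$ and an algorithm with the following properties. Let $n$ be sufficiently large and let $4\le B\le n$ be an integer. Given a binary string $x$ of length at most $n$ and a seed $r$ of at most $(\log n)^c$ bits, the algorithm outputs $f(x,r)\in\{0,1,\bot\}^{3n}$, and:*

1. *For every $r$, deleting the blanks from $f(x,r)$ gives $x$. Hence $\Delta_e(x,y)\le\Delta_H(f(x,r),f(y,r))$ always.*
2. *For all $x,y$ of length at most $n$,*
$$\mathbb E_r\,\Delta_H(f(x,r),f(y,r))\le \Phi\cdot\Delta_e(x,y),\qquad\text{where}\quad \Phi=B^2(\log n)^{c\log n/\log B}.$$
3. *The algorithm reads $x$ once, writes from left to right, and writes each input bit before reading the next. It uses $B(\log n)^c$ bits of memory and time $n^c$.*

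Taking $B=\lceil(\log n)^{2c/\varepsilon}\rceil$ and $B=\lceil 2^{\sqrt{\log n\log\log n}}\rceil$ gives the two main cases.

**Theorem 1.2.** *For every fixed $0<\varepsilon\le1$ and all large $n$, the embedding achieves distortion $n^\varepsilon$ in space $(\log n)^{O(1/\varepsilon)}$. It also achieves distortion $2^{O(\sqrt{\log n\log\log n})}$ in space $2^{O(\sqrt{\log n\log\log n})}$.*

Expected Hamming distance is an $\ell_1$ metric. By [Ope26, Theorem 1.1], every $\ell_1$ embedding of binary strings of length at most $n$ has distortion $2^{\Omega(\sqrt{\log n\log\log n})}$. The second distortion bound is therefore optimal up to the constant in the exponent. Our proofs do not use this lower bound.

The embedding of [CGK15] keeps some advantages. It runs in linear time and logarithmic space, and its bound $O(k^2)$ is better than ours for $k\ll\Phi$. We do not obtain a bound that is independent of $n$.

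**The method.** We cut the string into $B$ pieces and lay out each piece recursively in its own slot of the output. Done naively, shifting the input by one position disturbs all $B$ slots, so each level of recursion loses a factor $B$. We instead let each slot choose its starting point among many nearby offsets, using labels of the text already read. If two competing offsets give very different results in one slot, later slots can tell them apart. A counting argument then reduces the loss per level from $B$ to a polylogarithmic factor.

This rule needs a label for every one of polynomially many offsets, which is the main difficulty for a small-space algorithm. Storing a few anchor positions does not obviously suffice, since nearly periodic strings have no anchors that are stable under edits. Our labels record a window fingerprint and one Fourier coefficient of the set of places where that fingerprint occurs. The frequency is drawn from a Gibbs distribution that favors large coefficients. Such a label is stable under edits and determines its window approximately. As the window slides, the label changes mostly by a predictable rotation of the coefficient, so a long run of labels has a description of polylogarithmic size.

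### 1.2 Related Works

Kociumaka and Saha [KS20] gave a sublinear-time version of the random walk embedding, with the same quadratic upper bound. The walk also led to sketches that compute an edit distance of at most $k$ exactly [BZ16, JNW21, KPS21], and Koucký and Saks [KS24] reached size $k\cdot n^{o(1)}$ by other methods. The size of these sketches grows at least linearly with $k$. Small-space approximation algorithms are known in the asymmetric model, where one string is available for random access [FHRS20, CJLZ20]. When both strings are streamed, we know of no published polylogarithmic-space algorithm with worst-case approximation factor $n^{1/2-\Omega(1)}$.

We use several earlier ideas. The recursion on substring length, and the averaging over shifts at every scale, come from [OR07]. Coordinate sampling is from [IM98, KOR98]. Our offset rule builds on correlated sampling [KT02, BNS13] along a random hierarchical partition, as in hashing for the earth mover distance [Cha02]. Fingerprints that transform predictably under shifts, through roots of unity, appear in [AGMP13], and [GKK+20] gives related sketches for cyclic shifts. The stability of Gibbs sampling is the observation behind the exponential mechanism [MT07]. Our passage from large Fourier coefficients to short sums of differences is a variant of Bogolyubov's argument (see [TV06]). The new ingredients are the compressible sliding labels (Lemmas 3.2 and 4.1) and the online choice of offsets (Lemma 3.4).

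### 1.3 Applications of the Main Result

Encode $0,1,\bot$ as $10,01,00$. This gives a binary output and multiplies each Hamming distance by a factor between one and two. Feeding that output into the $F_2$ sketch of [AMS99] estimates Hamming distance within a constant factor, with probability $0.9$ and $O(\log n)$ bits. Markov's inequality and Theorem 1.2, applied with $\varepsilon/2$, give the following.

**Corollary 1.3.** *For every fixed $0<\varepsilon\le1$ and all large $n$, a one-pass polynomial-time algorithm with $(\log n)^{O(1/\varepsilon)}$ bits of memory approximates the edit distance of two strings of length at most $n$ within a factor $n^\varepsilon$, with probability at least $2/3$. The strings may arrive one after the other, or at two parties who share the seed.*

We can also produce $f(x,r)$ and $f(y,r)$ in lockstep and report one edit for each mismatch.

**Corollary 1.4.** *Suppose the algorithm has a one-way head on each string and chooses which head to advance. Within the same time and space bounds it can output an edit script from $x$ to $y$ that is always valid and has expected length at most $n^\varepsilon\Delta_e(x,y)$.*

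## 2 Preliminaries

Logarithms are to base two. Put $\Lambda=\lceil c_0\log n\rceil$ for a large absolute constant $c_0$. A quantity is *negligible* if it is at most $n^{-C}$, where $C$ can be made any desired constant by increasing $c_0$ and the constants hidden in $O(\log n)$. Our union bounds range over $n^{O(1)}$ events, with an exponent independent of these constants. The notation $\tilde O$ hides a factor $(\log n)^{O(1)}$ that depends neither on $B$ nor on the level of recursion. Total variation distance is denoted by $\mathrm{TV}$.

We regard a string $x$ as a sequence indexed by $\mathbb Z$, with a new symbol $x_p=\#$ outside $0\le p<|x|$. A *fingerprint* is a Karp–Rabin hash with an $O(\log n)$-bit seed and value. On a fixed family of polynomially many strings of polynomial length it has a collision with negligible probability.

**Proposition 2.1 (Coordinate sampling).** *Let finitely many coordinates have positive weights, and let $t>0$. A sample at threshold $t$ keeps each coordinate of weight $w$ independently with probability $\min(1,\Lambda w/t)$. Suppose two vectors differ on coordinates of total weight $D$. Then their restrictions to the sample differ with probability at most $\Lambda D/t$. If $D>t$, they agree with probability at most $e^{-\Lambda}$.*

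This follows from a union bound and the inequality $1-p\le e^{-p}$.

A *clock table* is a finite family of independent exponential variables $E_a$ of mean one. The *winner* of a nonzero, nonnegative weight function $p$ is the index $a$ maximizing the *score* $p(a)/E_a$.

**Proposition 2.2 (Correlated sampling).** *Use one clock table for all the probability distributions below.*

1. *The winner of $p$ has law $p$ and is independent of the winning score. The reciprocal of that score is exponential with mean one.*
2. *The winners of $p$ and $q$ differ with probability at most $2\,\mathrm{TV}(p,q)$.*
3. *If $n^{O(1)}$ distributions $p_u$ satisfy $\sum_a\max_u p_u(a)=O(1)$, then they have $O(\Lambda)$ distinct winners, except with negligible probability.*

*Proof.* Item 1 is standard. For Item 2, an index $a$ in both supports wins twice with probability
$$\Big(\sum_b\max\Big\{\frac{p(b)}{p(a)},\frac{q(b)}{q(a)}\Big\}\Big)^{-1}\ge\frac{\min\{p(a),q(a)\}}{1+\mathrm{TV}(p,q)}.$$
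Summing over $a$ gives the claim. For Item 3, by Item 1 every winner satisfies $E_a\le\Lambda\max_up_u(a)$, except with negligible probability. The number of such $a$ is a sum of independent indicators with mean $O(\Lambda)$, so the Chernoff bound applies. □

## 3 The Basic Embedding

In this section we ignore space and randomness. Set $\ell_0=m_0=\Lambda$ and
$$M_j=\lfloor\ell_j/\Lambda\rfloor,\qquad g_j=\ell_j-M_j,\qquad \ell_{j+1}=Bg_j,\qquad m_{j+1}=Bm_j .$$
Let $J$ be the least index with $\ell_J\ge n$. Then $g_j\ge0.9\ell_j$, $\ell_{j+1}\ge2\ell_j$ and $\ell_J\le n^2$. Moreover $J=O(\log n/\log B)$ and $J\le\log n$, so $m_j\le(1-1/\Lambda)^{-J}\ell_j\le1.1\ell_j$ for $j\le J$.

We define *layouts* $R_j(x,u)$. These are words of length $m_j$ whose non-blank symbols spell $x_u\cdots x_{u+\ell_j-1}$. The layout $R_0(x,u)$ is that substring itself. The layout $R_{j+1}(x,u)$ is the concatenation of the $B$ *slots*
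$$\mathrm{crop}_{a_i}\big(R_j(x,u+ig_j-a_i)\big),\qquad i=0,\dots,B-1 .$$
Here $\mathrm{crop}_a$ keeps the non-blank symbols of ranks $a,\dots,a+g_j-1$, counted from zero, and replaces the others by blanks. The *offset* $a_i=\mathrm{Offset}_j(x,u,i)\in\{0,\dots,M_j-1\}$ is defined in Section 3.2. Whatever its value, slot $i$ spells the $g_j$ symbols that start at $u+ig_j$.

The symbols $x_0,\dots,x_{n-1}$ lie in the first $\lceil n/g_{J-1}\rceil m_{J-1}\le3n$ positions of $R_J(x,0)$. We obtain $f(x)$ from $R_J(x,0)$ by replacing $\#$ with $\bot$ and truncating, or padding with blanks, to length $3n$. Algorithm 1 computes the same word.

**Algorithm 1** Basic Embedding Function $f$

> **for** $p=0,\dots,|x|-1$ **do**
>
> &emsp;$u\leftarrow0$; $\ \mathit{pos}\leftarrow0$;
>
> &emsp;**for** $j=J-1,\dots,0$ **do**
>
> &emsp;&emsp;$i\leftarrow\lfloor(p-u)/g_j\rfloor$; $\ \mathit{pos}\leftarrow\mathit{pos}+im_j$; $\ u\leftarrow u+ig_j-\mathrm{Offset}_j(x,u,i)$;
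>
> &emsp;write blanks until the output has length $\mathit{pos}+p-u$, then write $x_p$;
>
> write blanks until the output has length $3n$.

**Theorem 3.1.** *With the offsets of Section 3.2, the word $f(x)$ is $x$ with blanks inserted, and*
$$\mathbb E\,\Delta_H(f(x),f(y))\le B^2(\log n)^{O(J)}\Delta_e(x,y).$$

The first assertion holds for any offsets. It implies $\Delta_e(x,y)\le\Delta_H(f(x),f(y))$, because changing one symbol of a word changes its non-blank subsequence by at most one edit. It remains to prove the upper bound.

### 3.1 Sliding labels

Let $\theta_0=2^{-\lceil2\log n\rceil}$ and $\Theta=\{1,\frac12,\frac14,\dots,\theta_0\}$. A *label vector* has one label of $\tilde O(1)$ bits for each $\theta\in\Theta$. The distance $\rho$ between two label vectors is the sum of those $\theta$ at which they differ, so $\rho\le2$. A *track* is a sequence $z=(z_u)_{u\in\mathbb Z}$ of label vectors. We compare windows of tracks by
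$$d_L(z,u;z',u')=\sum_{|v|\le L}\rho(z_{u+v},z'_{u'+v}).$$

**Lemma 3.2.** *Let $\Lambda\le L\le n^2$ be an integer and let $0<t\le L$. There is a random label $\varphi(z,u)=\varphi_{L,t}(z,u)$ such that, for all fixed $z,z',u,u'$:*

1. *$\varphi(z,u)$ is a function of the random choices and the word $z_{u-7L}\cdots z_{u+7L}$ alone.*
2. *$\Pr[\varphi(z,u)\ne\varphi(z',u')]\le\tilde O(d_{7L}(z,u;z',u')/t)$.*
3. *$\Pr[\varphi(z,u)\ne\varphi(z,u+1)]\le\tilde O(1/t)$.*
4. *Except with negligible probability, if $\varphi(z,u)=\varphi(z',u')$ then some integer $s$ with $|s|\le\min\{L,\tilde O(t)\}$ satisfies $d_L(z,u+s;z',u')\le\tilde O(t)$.*

*Proof.* View a window of radius $6L$ as a vector with coordinates $(v,\theta)$ of weight $\theta$, and take one sample at threshold $t$. The *color* $\mathrm{col}(z,p)$ is the fingerprint of the sampled coordinates of the window centered at $p$.

Let $V$ be a random integer with $|V|<L$ and law $\psi(v)\propto(1-v^2/L^2)^{\Gamma}$. The integer $\Gamma=\Theta(\log n)$ is fixed in Section 4. Since $(1-v^2/L^2)^\Gamma\ge3/4$ for $|v|\le L/(2\sqrt\Gamma)$, we have $\psi(0)=\tilde O(1/L)$. Let $S$ be independent of $V$ and uniform in $\{0,\dots,\lfloor t\rfloor\}$. With the colors fixed, let $\mu=\mu_{z,u}$ be the law of the pair
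$$\big(\mathrm{col}(z,u+V),\ V+S\big).$$
Write $\mu(\lambda)$ for the probability of color $\lambda$, and $\nu_\lambda$ for the conditional law of $V+S$ given that color. Put $P=n^3$ and $\chi(a)=\exp(2\pi\sqrt{-1}\,a/P)$. For $\omega\in\mathbb Z_P$ let
$$F_\lambda(\omega)=\mathbb E_{a\sim\nu_\lambda}\chi(\omega a).$$

A *trial* uses two clock tables and two uniform numbers $\xi_1,\xi_2\in[0,1)$. It returns:

- the winning color $\lambda$ of the distribution $\mu(\lambda)$;
- the winning frequency $\omega$ of the distribution $p_\lambda(\omega)\propto\exp(\Lambda|F_\lambda(\omega)|^2)$ on $\mathbb Z_P$;
- the integers $\lfloor100\,\mathrm{Re}\,F_\lambda(\omega)+\xi_1\rfloor$ and $\lfloor100\,\mathrm{Im}\,F_\lambda(\omega)+\xi_2\rfloor$.

The label $\varphi(z,u)$ lists the results of $\Lambda$ independent trials with the same colors. All random choices are shared by all $(z,u)$, so Item 1 holds.

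*Items 2 and 3.* We first show that a trial gives different results on $\mu$ and $\mu'$ with probability $O(\Lambda)\,\mathrm{TV}(\mu,\mu')$. The colors differ with probability at most $2\,\mathrm{TV}(\mu,\mu')$. Suppose both colors are $\lambda$, and put $\eta_\lambda=\mathrm{TV}(\nu_\lambda,\nu'_\lambda)$. Then $|F_\lambda-F'_\lambda|\le2\eta_\lambda$ everywhere. Hence $p'_\lambda\ge e^{-8\Lambda\eta_\lambda}p_\lambda$, and $\mathrm{TV}(p_\lambda,p'_\lambda)\le8\Lambda\eta_\lambda$. The frequencies or the rounded values therefore differ with probability $O(\Lambda\eta_\lambda)$. Summing over common colors, $\sum_\lambda\mu(\lambda)\eta_\lambda\le2\,\mathrm{TV}(\mu,\mu')$, which proves the assertion.

For Item 2, use the same $V,S$ on both sides. By Proposition 2.1,
$$\mathbb E\,\mathrm{TV}(\mu_{z,u},\mu_{z',u'})\le\Pr[\mathrm{col}(z,u+V)\ne\mathrm{col}(z',u'+V)]\le\Lambda\, d_{7L}(z,u;z',u')/t .$$
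For Item 3, note that $\mu_{z,u+1}$ arises from the definition of $\mu_{z,u}$ on replacing $(V,S)$ by $(V+1,S-1)$. As $\psi$ is unimodal, this changes the law by at most $\psi(0)+1/t=\tilde O(1/t)$ in total variation.

*Item 4.* If $(6\Lambda+1)t>L$, take $s=0$ and use $d_L\le4L+2$. So assume $(6\Lambda+1)t\le L$.

Consider the positions within $L$ of $u$ in $z$ and within $L$ of $u'$ in $z'$. Except with negligible probability, any two of them with equal colors are at $d_{6L}$-distance at most $t$. Fix such colors. If one trial agrees with probability less than $0.99$, then all $\Lambda$ trials agree with negligible probability. It therefore suffices to find $s$ when one trial agrees with probability at least $0.99$.

In that case there is a color $\lambda$, present on both sides, such that $|F_\lambda(\omega)-F'_\lambda(\omega)|\le0.02$ with probability at least $0.99$ over $\omega\sim p_\lambda$. Since $F_\lambda(0)=1$, the normalizing sum of $p_\lambda$ is at least $e^\Lambda$. Thus $|F_\lambda(\omega)|^2<0.9$ has probability at most $Pe^{-\Lambda/10}\le0.01$. It follows that
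$$\mathbb E_{\omega\sim p_\lambda}\mathrm{Re}\big(F_\lambda(\omega)\overline{F'_\lambda(\omega)}\big)\ge0.98\cdot0.88-0.02>\tfrac12 .$$
By averaging, there are $a\in\operatorname{supp}\nu_\lambda$ and $a'\in\operatorname{supp}\nu'_\lambda$ with $\mathbb E_{\omega\sim p_\lambda}\mathrm{Re}\,\chi(\omega(a-a'))>1/2$.

Let $W_r$ be a sum of $r$ independent differences, each of two independent samples from $\nu_\lambda$. Then $|F_\lambda(\omega)|^{2r}=\mathbb E\,\chi(\omega W_r)$. Expanding the exponential in $p_\lambda$ and using orthogonality of characters gives
$$\sum_{r\ge0}\frac{\Lambda^r}{r!}\Pr[W_r\equiv a-a'\!\!\pmod P]\ \ge\ \frac{e^\Lambda}{2P}\ >\ 1 .$$
The terms with $r>6\Lambda$ sum to less than one, since $\Lambda^r/r!\le2^{-r}$ there. So some term with $r\le6\Lambda$ is positive. For this $r$ the congruence is an equality, because $\Lambda L=o(P)$.

Now split every sample into its $V$-part and its $S$-part. We obtain
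$$v-v'=s+q_1+\dots+q_r,\qquad q_i=v_i-w_i,\qquad|s|\le(r+1)t\le L .$$
Here $v,v',v_i,w_i$ have absolute value less than $L$. The positions $u+v$, $u+v_i$, $u+w_i$ of $z$ and the position $u'+v'$ of $z'$ all have color $\lambda$. Passing to subwindows gives
$$d_L(z,u+v-v';z',u')\le t,\qquad d_L(z,p;z,p+q_i)\le t\quad\text{whenever }|p-u|\le4L .$$

We have $|q_i|\le2L$ and $|\sum_i q_i|\le3L$, so the $q_i$ can be ordered with all partial sums in $[-3L,3L]$. Indeed, while terms of both signs remain, add one whose sign is opposite to that of the current sum (either sign if the sum is zero). After that the sums move monotonically to the total. Walk from $u+s$ to $u+v-v'$ in this order. The triangle inequality yields $d_L(z,u+s;z',u')\le(r+1)t$. □

We now attach tracks $H_0(x),\dots,H_J(x)$ to a string $x$. Every component of $H_0(x)_u$ is the word $x_u\cdots x_{u+\ell_0-1}$. Component $\theta$ of $H_{j+1}(x)_u$ is
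$$\varphi_{L,\theta L}(H_j(x),u),\qquad L=\ell_{j+1},$$
with independent randomness for each $(j,\theta)$. By Item 1 and induction, $H_j(x)_u$ depends on $(x,u)$ only through the substring of radius $14\ell_j$ around $u$.

**Lemma 3.3.** *For all strings $x,y$, all $u$ and all $j\le J$,*
$$\ell_j\,\mathbb E\,\rho(H_j(x)_u,H_j(y)_u)\le B(\log n)^{O(j+1)}\Delta_e(x,y).$$

*Proof.* By the triangle inequality it suffices to consider one edit. Let $e_j$ be the supremum of the left side over such pairs and over $u$. Then $e_0\le2\Lambda$. We also have
$$\ell_j\,\mathbb E\,\rho(H_j(x)_v,H_j(x)_{v+1})=\tilde O(1),$$
trivially for $j=0$ and by summing Lemma 3.2(3) over $\theta$ otherwise.

Except at $O(\ell_j)$ positions $v$ near the edit, $H_j(y)_v$ equals one of $H_j(x)_{v-1}$, $H_j(x)_v$, $H_j(x)_{v+1}$. Which one it equals depends only on $v$ and the edit. Therefore
$$\mathbb E\,d_{7\ell_{j+1}}(H_j(x),u;H_j(y),u)\le O(e_j)+\tilde O(\ell_{j+1}/\ell_j).$$
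Summing Lemma 3.2(2) over $\theta$ gives $e_{j+1}\le\tilde O(e_j+B)$, and the lemma follows. □

### 3.2 Choosing the offsets

Fix the tracks and a level $j<J$. Write $\ell,M,g$ for $\ell_j,M_j,g_j$.

The *menu* of $(x,u)$ has one *item* for each offset $a\in\{0,\dots,M-1\}$. In slot $i$ this item carries the label vector $H_j(x)_{u+ig-a}$. For items $\alpha,\beta$, possibly from different menus, let $|\alpha-\beta|$ be the absolute difference of their offsets. Let $r_i(\alpha,\beta)$ be $\ell$ times the $\rho$-distance of their label vectors in slot $i$.

Put $K=\lceil4\log n\rceil$ and $s_h=M2^{-h}$ for $0\le h\le K$, so that $s_K\le n^{-2}$. Give the coordinate $(i,\theta)$ of an item the weight $\theta\ell$. For each *depth* $h=1,\dots,K$ independently, choose a coordinate sample at threshold $s_h$, a uniform $\xi_h\in[0,1)$, a fingerprint function and a clock table. The *$(i,h)$-key* of an item with offset $a$ consists of

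- the integer $\lfloor a/s_h+\xi_h\rfloor$, and
- its labels at the sampled coordinates $(i',\theta)$ with $i'\le i-20$.

The delay of 20 slots will let us compute these labels from text already read. Clocks are indexed by fingerprints of keys.

To select an item for slot $i$, start with the whole menu $\mathcal X$. For $h=1,\dots,K$, weight each $(i,h)$-key by the number of surviving items that have it, and keep only the items with the winning key. Since $s_K\le1$, exactly one item survives. We call it $\mathrm{sel}_i\mathcal X$, and $\mathrm{Offset}_j(x,u,i)$ is its offset. The random choices are shared by all $x,u,i$, and they are independent for different $j$.

**Lemma 3.4.** *Let $\mathcal X,\mathcal Y$ be two menus, regarded as disjoint sets, and pair their items by a bijection $\alpha\leftrightarrow\alpha'$. Put*
$$D(\alpha)=|\alpha-\alpha'|+\sum_ir_i(\alpha,\alpha'),\qquad\bar D(\alpha)=\min\{M,D(\alpha)\}.$$
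*Let $\tau\ge n^{-2}$, and let $\delta_0,\dots,\delta_{B-1}$ be fixed pseudometrics on $\mathcal X\cup\mathcal Y$ such that*

- *(a) $\delta_i(\alpha,\beta)\le r_i(\alpha,\beta)+\tau+|\alpha-\beta|/B$;*
- *(b) $\delta_i(\alpha,\beta)\le|\alpha-\beta|$ if $\alpha,\beta$ belong to the same menu;*
- *(c) $\delta_i(\alpha,\beta)\le M/B$.*

*Then*
$$\sum_i\mathbb E\,\delta_i(\mathrm{sel}_i\mathcal X,\mathrm{sel}_i\mathcal Y)\le\tilde O\Big(B\tau+\frac1M\sum_{\alpha\in\mathcal X}\bar D(\alpha)\Big).$$

*Proof.* Call two items *$(i,h)$-equivalent* if their keys for slot $i$ agree at depths $1,\dots,h$. All items are $(i,0)$-equivalent. The equivalence classes shrink as $i$ or $h$ grows. Except with negligible probability, the keys have no fingerprint collisions and all $(i,h)$-equivalent items with $1\le h\le K$ satisfy
$$|\alpha-\beta|\le s_h,\qquad\sum_{i'\le i-20}r_{i'}(\alpha,\beta)\le s_h.\tag{1}$$
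By (c), the exceptional event contributes at most $\tau$ to the expectation. Fix keys outside this event.

We will also run the selection on sets that mix the two menus. To make the result a single item, add a depth $K+1$ at which every item has its own key and clock, and set $s_{K+1}=0$. This changes nothing on $\mathcal X$ or $\mathcal Y$. By Proposition 2.2(1), a run started at any depth returns a uniformly random member of its current set.

For $\alpha\in Z\subseteq\mathcal X\cup\mathcal Y$, let $A_{i,h}(\alpha,Z)$ be the average of $\delta_i(\alpha,\beta)$ over all $\beta\in Z$ that are $(i,h)$-equivalent to $\alpha$. The next claim is where the factor $B$ is saved.

**Claim 3.5.** *For $0\le h\le K+1$ we have $\sum_iA_{i,h}(\alpha,Z)\le\tilde O(s_h+\bar D(\alpha)+B\tau)$.*

*Proof.* Write $D=D(\alpha)$. The sum is at most $M$ by (c), which settles the cases $h=0$ and $D\ge M$. It is zero for $h=K+1$.

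In the remaining cases let $Z_i$ be the $(i,h)$-class of $\alpha$ in $Z$, and let $\beta\in Z_i$. Since $\beta$ shares a menu with $\alpha$ or with $\alpha'$, condition (b) and (1) give $\delta_i(\alpha,\beta)\le\delta_i(\alpha,\alpha')+s_h+D$. Together with (a) this yields
$$\delta_i(\alpha,\beta)\le\min\{r_i(\alpha,\beta),\,s_h+D\}+\tau+s_h/B+\delta_i(\alpha,\alpha').$$
By (a), the last three terms sum over $i$ to at most $2B\tau+s_h+D$.

For the first term, let $i(\beta)$ be the last $i$ with $\beta\in Z_i$. By (1),
$$\sum_{i\le i(\beta)}\min\{r_i(\alpha,\beta),s_h+D\}\le21(s_h+D).$$
The classes $Z_i$ shrink, so the first term contributes at most
$$21(s_h+D)\sum_{\beta\in Z_0}\frac1{|Z_{i(\beta)}|}.$$
List the items by decreasing $i(\beta)$. The $k$-th one has $|Z_{i(\beta)}|\ge k$, so the last sum is $O(\log n)$. □

**Claim 3.6.** *Let $Z$ be nonempty, let $\alpha\notin Z$, and suppose all items of $Z^+=Z\cup\{\alpha\}$ are $(i,h_0)$-equivalent. Run the selection for slot $i$ on $Z$ and on $Z^+$ from depth $h_0+1$, with the same clocks. The expected $\delta_i$-distance between the two results is at most*
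$$\frac2{|Z|}\sum_{h\ge h_0}A_{i,h}(\alpha,Z^+).$$

*Proof.* Let $N_h$ count the items of $Z$ that are $(i,h)$-equivalent to $\alpha$. Adding $\alpha$ increases only the weight of its own key. So the runs can first part at depth $h$ only if both have followed $\alpha$ through depth $h-1$, and only the run on $Z^+$ follows it at depth $h$. This is impossible if $N_{h-1}=0$, and otherwise it has probability
$$\frac{N_{h-1}}{|Z|}\Big(\frac{N_h+1}{N_{h-1}+1}-\frac{N_h}{N_{h-1}}\Big)=\frac{N_{h-1}-N_h}{|Z|\,(N_{h-1}+1)}.$$

Condition on this event. The result on $Z^+$ is uniform in the $(i,h)$-class of $\alpha$. Among the other keys, the identity of the best one is independent of its score and of the clock of $\alpha$'s key. Hence the result on $Z$ is uniform among the $N_{h-1}-N_h$ items that separate from $\alpha$ at depth $h$. By the triangle inequality through $\alpha$, the event contributes at most
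$$\big(A_{i,h-1}(\alpha,Z^+)+A_{i,h}(\alpha,Z^+)\big)/|Z|.$$
Runs that never part return the same item. Summing over $h$ proves the claim. □

Turn $\mathcal X$ into $\mathcal Y$ by replacing one item at a time with its partner. By the triangle inequality it suffices to add up the costs of the steps. Consider a step from $Z\cup\{\alpha\}$ to $Z\cup\{\alpha'\}$, where $|Z|=M-1$. Let $h_0\le K$ be the largest depth at which $\alpha,\alpha'$ are $(B-1,h_0)$-equivalent.

For every slot $i$, the two runs coincide through depth $h_0$. Let $N$ items of $Z$ be $(i,h_0)$-equivalent to $\alpha$. The runs reach this class with probability $(N+1)/M$, and otherwise they return the same item. If they reach it and $N=0$, they return $\alpha$ and $\alpha'$. If $N\ge1$, compare both runs with the run on those $N$ items, using Claim 3.6 and $(N+1)/N\le2$. In either case the expected cost in slot $i$ is at most
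$$\frac1M\Big(\delta_i(\alpha,\alpha')+4\sum_{h\ge h_0}\big(A_{i,h}(\alpha,Z\cup\{\alpha\})+A_{i,h}(\alpha',Z\cup\{\alpha'\})\big)\Big).$$
Conditions (a) and (c) give $\sum_i\delta_i(\alpha,\alpha')\le\bar D(\alpha)+B\tau$. By Claim 3.5, the step therefore costs $\tilde O(s_{h_0}+\bar D(\alpha)+B\tau)/M$ over all slots.

Finally we average over the keys. The $(B-1,h)$-keys of $\alpha$ and $\alpha'$ differ with probability at most $\Lambda D(\alpha)/s_h$. Hence
$$\mathbb E\,s_{h_0}\le s_K+\sum_{h=1}^Ks_{h-1}\,\frac{\Lambda D(\alpha)}{s_h}\le\tau+2K\Lambda D(\alpha).$$
Also $s_{h_0}\le M$, so $\mathbb E\,s_{h_0}\le\tilde O(\tau+\bar D(\alpha))$. Summing over the $M$ steps proves the lemma. □

### 3.3 Proof of Theorem 3.1

**Observation 3.7.** *For words $w,w'$ of equal length,*
$$\Delta_H(\mathrm{crop}_aw,\mathrm{crop}_bw')\le5\Delta_H(w,w')+4|a-b|.$$

Indeed, cropping creates a mismatch only where both words hold a non-blank symbol and exactly one is erased. The ranks of these two symbols differ by at most $\Delta_H(w,w')$. So the rank in $w$ lies within $\Delta_H(w,w')+|a-b|$ of one of the two boundaries of the kept range. There are at most $4(\Delta_H(w,w')+|a-b|)$ such ranks.

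Fix two distinct input strings. Call their tracks *good* if the implication in Lemma 3.2(4) holds at every level and scale, for every pair of positions in the two strings. The implication depends only on substrings of radius $O(n^2)$ around the positions, and the padded strings have $O(n^2)$ distinct such substrings. The tracks are therefore good except with negligible probability.

Fix good tracks. Let $c_j(x,u;y,v)$ be the expectation of $\Delta_H(R_j(x,u),R_j(y,v))$ over the random choices of Section 3.2. This is a pseudometric on pairs consisting of a string and a position. Put $\tau_j=\theta_0\ell_j$, so that $n^{-2}\le\tau_j\le1$ and $B\tau_j\le2\tau_{j+1}$.

**Lemma 3.8.** *There are numbers $C_j$ with $4B\Lambda\le C_j\le B(\log n)^{O(j+1)}$ such that, whenever each of $x,y$ is one of the two inputs and $u,v\in\mathbb Z$,*
$$c_j(x,u;y,v)\le C_j\big(\ell_j\,\rho(H_j(x)_u,H_j(y)_v)+\tau_j\big),\tag{2}$$
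$$c_j(x,u;x,u+1)\le C_j.\tag{3}$$

*Proof.* For $j=0$ take $C_0=4B\Lambda$. The layouts have length $\Lambda$, and different layouts give $\rho\ge1$.

Assume the bounds for $j$, and write $L=\ell_{j+1}$. To an item with offset $a$ in the menu of $(x,u)$ associate the random words $\mathrm{crop}_a(R_j(x,u+ig-a))$, one for each slot $i$. Let $\delta_i(\alpha,\beta)$ be the expected Hamming distance between the slot-$i$ words of $\alpha$ and $\beta$, divided by $9C_j$.

These pseudometrics satisfy the hypotheses of Lemma 3.4 with $\tau=\tau_j$. Condition (a) follows from Observation 3.7, (2) and $C_j\ge B$. Condition (b) follows from Observation 3.7 and (3). Condition (c) follows from $m_j\le1.1\ell$, $C_j\ge4B\Lambda$ and $M\ge\ell/(2\Lambda)$. The selection at this level is independent of the layouts $R_j$. So for the menus $\mathcal X,\mathcal Y$ of $(x,u),(y,v)$,
$$c_{j+1}(x,u;y,v)=9C_j\sum_i\mathbb E\,\delta_i(\mathrm{sel}_i\mathcal X,\mathrm{sel}_i\mathcal Y).$$
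We apply Lemma 3.4 with two different pairings.

First compare $(x,u)$ with $(x,u+1)$, pairing offset $a$ with offset $(a+1)\bmod M$. All pairs but one have identical labels and $D=1$, and the remaining pair has $\bar D\le M$. Thus
$$c_{j+1}(x,u;x,u+1)\le\tilde O(C_j).\tag{4}$$

Next compare arbitrary $(x,u)$ and $(y,v)$, pairing equal offsets. The numbers $ig-a$ are distinct and lie in $[-L,L]$, and $\ell/M\le2\Lambda$. Thus
$$c_{j+1}(x,u;y,v)\le\tilde O(C_j)\big(\tau_{j+1}+d_L(H_j(x),u;H_j(y),v)\big).\tag{5}$$

Let $\rho^*=\rho(H_{j+1}(x)_u,H_{j+1}(y)_v)$. If these label vectors differ at every scale, then $\rho^*\ge1$, and (2) at level $j+1$ follows from $m_{j+1}\le1.1L$. Otherwise let $\theta$ be the smallest scale at which they agree. Either $\theta=\theta_0$ or they differ at $\theta/2$, so
$$t=\theta L\le2L\rho^*+\tau_{j+1}.$$
Since the tracks are good, there is an $s$ with $|s|\le\tilde O(t)$ and $d_L(H_j(x),u+s;H_j(y),v)\le\tilde O(t)$. Apply (4) a total of $|s|$ times and (5) once to obtain
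$$c_{j+1}(x,u;y,v)\le\tilde O(C_j)\,(L\rho^*+\tau_{j+1}).$$
Both bounds therefore hold with $C_{j+1}=(\log n)^{O(1)}C_j$. □

Now let $x\ne y$ be the two inputs. Apply (2) with $j=J$ and $u=v=0$, and average over the tracks using Lemma 3.3. Tracks that are not good contribute $3n$ times a negligible probability. Hence
$$\mathbb E\,\Delta_H(f(x),f(y))\le C_J\big(B(\log n)^{O(J)}\Delta_e(x,y)+1\big)+1\le B^2(\log n)^{O(J)}\Delta_e(x,y).$$
For $x=y$ the outputs coincide. This proves Theorem 3.1. □

## 4 Reducing the Space

For now the random choices are kept in read-only memory. The main point is that consecutive labels can be compressed together.

**Lemma 4.1.** *In the setting of Lemma 3.2, fix a track $z$ and an interval $I$ of $\lceil L/(\Lambda\Gamma)\rceil$ positions. Given query access to $z$ within distance $7L$ of $I$, one can compute a description of $\tilde O(1)$ bits from which, except with negligible probability, all labels $\varphi(z,u)$ with $u\in I$ can be recovered. Construction and recovery take polynomial time and space $\tilde O(1)$.*

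*Proof.* Fix the colors and consider one trial. Put
$$G_{\lambda,\omega}(u)=\sum_{p:\ \mathrm{col}(z,p)=\lambda}\psi(p-u)\,\chi(\omega p).$$
At position $u$ we have
$$\mu(\lambda)=G_{\lambda,0}(u),\qquad F_\lambda(\omega)=\chi(-\omega u)\cdot\mathbb E\,\chi(\omega S)\cdot\frac{G_{\lambda,\omega}(u)}{G_{\lambda,0}(u)}.\tag{6}$$

*Precision.* Let $\eta=n^{-c_1}$ for a large constant $c_1$. Except with negligible probability, the following hold for every $u\in I$:

- The winning color has $\mu(\lambda)\ge\eta$ and score at least $1/\Lambda$.
- The clocks of all occurring colors and of all frequencies lie in $[\eta,\Lambda]$.
- In both races, the winning score is at least $1+\eta$ times every other score.
- The two numbers that are rounded lie at distance at least $\eta$ from the integers.

Each assertion follows from a union bound. For the third, use the fact that the logarithm of an exponential variable has bounded density. The choice of $c_1$ does not depend on $\Gamma$. Under these conditions, knowing the values $G_{\lambda,\omega}(u)$ within additive error $O(\eta^4)$ determines the result of the trial. We now fix $\Gamma=\Theta(\log n)$ so that $2n^2(8/9)^\Gamma\le\eta^4$.

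*Polynomials.* Let $u_0$ be the left end of $I$, so that $|u-u_0|\le L/(\Lambda\Gamma)$ on $I$. Let $Q_{\lambda,\omega}(u)$ be the part of the sum $G_{\lambda,\omega}(u)$ with $|p-u_0|\le L/2$. Every omitted term has $|p-u|\ge L/3$, so $|G_{\lambda,\omega}-Q_{\lambda,\omega}|\le\eta^4$ on $I$. On $I$, the function $Q_{\lambda,\omega}$ is a polynomial in $(u-u_0)/L$ of degree at most $2\Gamma$, with coefficients of magnitude $2^{O(\Gamma)}$. It can therefore be stored to the required precision in $O(\log^2n)$ bits.

*Few winners.* For the colors, unimodality of $\psi$ gives
$$\sum_\lambda\max_{u\in I}G_{\lambda,0}(u)\le\sum_p\max_{u\in I}\psi(p-u)\le1+(|I|-1)\psi(0)=O(1).$$
By Proposition 2.2(3), only $O(\Lambda)$ colors win on $I$, except with negligible probability.

Next fix a color $\lambda$. For $|p-u_0|\le L/2$ and $u\in I$ we have $\psi(p-u)/\psi(p-u_0)=1\pm O(1/\Lambda)$. Hence, whenever $G_{\lambda,0}(u)\ge\eta$,
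$$\frac{G_{\lambda,\omega}(u)}{G_{\lambda,0}(u)}=\frac{Q_{\lambda,\omega}(u_0)}{Q_{\lambda,0}(u_0)}+O(1/\Lambda).$$
By (6), $\Lambda|F_\lambda(\omega)|^2$ varies by $O(1)$ over these $u$. The corresponding distributions $p_\lambda$ are thus pointwise within a constant factor of one another. By Proposition 2.2(3) they have $O(\Lambda)$ winners. A union bound covers all occurring colors.

The description lists the $O(\Lambda^2)$ pairs $(\lambda,\omega)$ that win somewhere on $I$, together with $Q_{\lambda,0}$ and $Q_{\lambda,\omega}$. To recover the trial at $u$, run the first race among the listed colors. Run the second race among the frequencies listed for the winning color, and round the value (6).

To build the description, loop over positions and frequencies, recomputing colors as needed and using $O(\log n)$-bit arithmetic. Do this for each of the $\Lambda$ trials. If a list exceeds its allowed size, return a default description that decodes to a fixed label. □

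We can now implement Algorithm 1. The algorithm first feeds itself $n^3$ copies of $\#$ and then reads $x$. It stores labels of level 0 explicitly. For $1\le j<J$ it partitions the positions into intervals of length $\lceil\ell_j/(\Lambda\Gamma)\rceil$. It builds the descriptions of $H_j(x)$ on an interval, one for each $\theta$, as soon as the required labels of level $j-1$ are available.

By induction, $H_j(x)_u$ is available once position $u+16\ell_j$ has been read. Indeed, the interval containing $u$ needs labels of level $j-1$ only up to $u+8\ell_j$, and $16\ell_{j-1}\le8\ell_j$. A description of level $j$ is discarded once its interval lies more than $24\ell_{j+1}$ positions behind the input head. By then all descriptions of level $j+1$ that depend on it have been built. Each level holds $\tilde O(B)$ descriptions, so the total space is $\tilde O(B)$.

Consider a call to $\mathrm{Offset}_j(x,u,i)$ made while placing $x_p$. Here $u+ig_j\le p<u+\ell_{j+1}$. The call uses labels of level $j$ at positions between $p-2\ell_{j+1}$ and $p-20g_j\le p-16\ell_j$, and all of these are in memory. We evaluate the selection rule by looping over the offsets and recomputing keys and counts, in space $\tilde O(B)$. As in Lemma 4.1, precision $O(\log n)$ suffices except with negligible probability. Recovering a label involves no recursion to lower levels, so the total time is polynomial.

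Except with negligible probability, the output is that of the basic embedding. Failures thus add at most one to the expected distance between distinct inputs. Even after a failure the stored labels never change, so the offsets are consistent across calls and the output is still $x$ with blanks inserted.

## 5 Reducing the Randomness

The algorithm uses $\tilde O(1)$ fingerprint functions and uniform shifts. It also uses $\tilde O(1)$ *tables*, namely coordinate samples and clock tables, each with polynomially many entries. Generate each shift and each table entry from $O(\log n)$ random bits, breaking ties by index. Near-ties have negligible probability, so this discretization changes the probabilities used in our proofs negligibly.

As in [CGK15], we shorten the seed with Nisan's generator. Our algorithm reads its tables many times, so we apply the generator to the events in the analysis, one table at a time.

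**Theorem 5.1 ([Nis92]).** *For every constant $C$ there is a generator with seed length $O(\log^2n)$ that fools read-once branching programs of length and width $n^C$, reading their input in order, with error $n^{-C}$. Each output bit is computable from the seed in polynomial time and space $O(\log^2n)$.*

Give each table its own independent seed. With the earlier random choices fixed, the proofs use a table only through the probabilities of the following events:

1. A coordinate sample misses a given set of coordinates.
2. Two given distributions have two given winners.
3. More than a given number of clocks fall below given thresholds.
4. A given clock, or the ratio of two given clocks, lies in a given interval, or the winning score of a given distribution is below a given threshold.

Each event can be decided by scanning the table once while remembering a counter and a constant number of indices and entries. This is a branching program of polynomial width, so the generator changes its probability negligibly.

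For Lemmas 3.2 and 4.1, the events above are those that appear in the proofs. For Lemma 3.4, fix the keys and a slot $i$. The joint law of $(\mathrm{sel}_i\mathcal X,\mathrm{sel}_i\mathcal Y)$ is determined by $K$ successive pairs of winners from independent tables. By event type 2, this law changes negligibly in total variation. The bound proved for fixed keys therefore survives, and the averaging over keys uses only event type 1.

Consequently Lemmas 3.2, 3.4 and 4.1 hold with an additional negligible error. In Lemma 3.3 this error is multiplied by at most $O(n^2)$ and is absorbed by the bounds $\tilde O(1)$ and $\tilde O(e_j+B)$. In Lemma 3.4 it is absorbed by $B\tau$. Lemma 3.8 and Theorem 3.1 then follow as before. The complete seed has $\tilde O(1)$ bits and fits in memory. Since $J=O(\log n/\log B)$, this proves Theorem 1.1. □

## 6 Non-binary Alphabets

The alphabet enters only through the labels and layouts of level 0. For an alphabet $\Sigma$ of size $n^{O(1)}$ these labels have $O(\log^2n)$ bits, and no proof changes. Theorems 1.1 and 1.2 therefore hold with output in $(\Sigma\cup\{\bot\})^{3n}$, and so does Corollary 1.4. For Corollary 1.3, represent each output symbol by its indicator vector before applying the $F_2$ sketch.
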